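# Invertible Obfuscation of Multi-Measurement Embeddings: A Sharp Distortion Threshold for Anonymity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

PersonaX (Li et al., 2025) publishes several embeddings of each person, uses this repetition to identify latent variables, and relies on an invertible transformation of the embeddings for privacy. We determine how much anonymity such a transformation can give. In our model there are $N$ independent people with $k$ embeddings each. The embeddings have fixed intrinsic dimension $d$, and their dependence within a person is bounded. The attacker knows the clean embeddings, but not the transformation or the order of the released rows. The transformation may be nonlinear and may depend on the data, subject to a bound $D$ on its metric distortion.

For $N$ and $D$ above a constant, the best transformation hides $\Theta(\min\{N,\,N^{2-k}D^{kd}\})$ people in expectation. This order is attained by a data-dependent diffeomorphism with $O(\log N)$ extra coordinates. Hiding most people therefore takes distortion of order $N^{(k-1)/(kd)}$, which is constant for one measurement and polynomial for two or more. The law extends to several modalities and to bounded noise. With three noiseless measurements and bounded distortion, an algorithm re-identifies everyone in time $N^{2+o(1)}$, with probability tending to one.

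## 1 Introduction

Obfuscation replaces each embedding in a dataset by its image under a secret map. PersonaX does this with an unspecified invertible map, and states that the step protects privacy and retains utility (Li et al., 2025, §2.2 and §4.3). Its celebrity table has between 2 and 35 face embeddings per person. The photographs come from an existing research dataset and the encoder is public, so it is natural to consider an attacker who can recompute the clean table.

Invertibility alone settles neither privacy nor utility. In dimension at least two, a diffeomorphism can send any finite list of distinct points to any other such list of the same length. It can therefore preserve everything or erase everything. We ask how much geometry must be given up before the rows can no longer be linked to names.

The multi-measurement design shapes the answer. Theorem 1 of Li et al. uses three conditionally independent measurements. Transforming each measurement separately preserves conditional independence, whereas mixing them generally does not. But to confuse two people, separate transformations must confuse them in every column at once.

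**Related Work.** Linking an anonymized table to a public one is a classical attack (Narayanan & Shmatikov, 2008). Thresholds are known when the tables are related by a known channel (Cullina et al., 2018; Dai et al., 2019). For Gaussian points of fixed dimension $p$, the noise thresholds are $N^{-1/p}$ for almost exact matching and $N^{-2/p}$ for exact matching (Kunisky & Niles-Weed, 2022). The closest work is Wang et al. (2022), who show that these thresholds survive an unknown rotation; see also Even et al. (2024). Unknown linear maps appear in unlabeled sensing (Unnikrishnan et al., 2018).

For nonlinear encodings, Carlini et al. (2021) prove barriers in terms of learning accuracy, and Jha et al. (2025) give empirical attacks. A recent preprint studies the linkage of several protected face templates when the attacker has paired training examples (arXiv:2612.31185). We know of no earlier matching threshold for unknown nonlinear maps of bounded distortion.

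We make three contributions, all under the assumptions of Theorem 1.

1. We bound the number of people that any release of given distortion and noise can hide (Theorem 1).
2. We construct a release that attains this bound up to a constant, once $N$ and the distortion exceed a constant (Theorem 2).
3. We give a nearly quadratic-time attack for three noiseless measurements and bounded distortion. It needs no known matches (Theorem 3).

## 2 Release Model Formulation

**Data-generating process.** Person $i\in[N]$ has a record $x_i=(x_{i,1},\dots,x_{i,k})$, with $x_{i,a}\in\mathbb R^{p_a}$. The records are i.i.d. with law $\mu$, and column $a$ has marginal $\mu_a$. Write
$$\rho_a(i,j)=\|x_{i,a}-x_{j,a}\|.$$
Column $a$ has an intrinsic dimension $d_a\ge1$, a distortion budget $D_a\ge1$ and a noise budget $\eta_a\ge0$. Columns are grouped into modalities, and columns of one modality share the values $p_a,d_a,D_a,\eta_a$.

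**Releases.** The curator draws a uniform secret bijection $\pi$ from rows to people, independently of $x$. She publishes Euclidean vectors $y_{r,a}$, which may depend on $x$, on $\pi$ and on private randomness. Write $\tilde\rho_a(r,r')=\|y_{r,a}-y_{r',a}\|$.

A bijection $\tau$ from rows to people is *consistent* if, for some $\lambda>0$ and all $r,r',a$,
$$
\lambda\big(\rho_a(\tau r,\tau r')-\eta_a\big)\;\le\;\tilde\rho_a(r,r')\;\le\;\lambda\big(D_a\,\rho_a(\tau r,\tau r')+\eta_a\big). \tag{1}
$$
The release is *within budget* if $\pi$ is consistent.

For example, let $y_{r,a}=T_a(x_{\pi r,a})+\xi_{r,a}$. This is within budget if $T_a$ multiplies distances by factors in $[\lambda,\lambda D_a]$ and $\|\xi_{r,a}\|\le\lambda\eta_a/2$. In particular, a single map $T$ with distortion $\mathrm{Lip}(T)\,\mathrm{Lip}(T^{-1})\le D$ is within budget with $D_a=D$ and $\eta_a=0$. The scale $\lambda$ is common to the columns and may be secret.

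**Definition of anonymity.** The attacker sees $x$, $y$ and the budgets, and guesses a person $\hat\pi(r)$ for each row. The number of people that can be hidden is
$$
H=\sup_{\text{mechanisms}}\ \inf_{\text{attackers}}\ \mathbb E\,\#\{r:\hat\pi(r)\ne\pi(r)\},
$$
where the mechanisms must always stay within budget. Our bounds are stated in terms of
$$
\epsilon_a=\min\{1,\;D_aN^{-1/d_a}+\eta_a\},\qquad \theta=N\prod_{a=1}^k\epsilon_a^{d_a}.
$$
Constants $c,C,C_0>0$ depend only on $k$, the $d_a$ and the constant $K$ below. The values of $c$ and $C$ may change from line to line. Balls $B(z,t)$ are closed.

## 3 Analysis Level I: The Information-Theoretic Limit

We first bound what any curator can achieve, and then match the bound. All proofs are in App. A2.

> **Theorem 1 (Limit of Obfuscation).** Suppose that, for some $K\ge1$:
>
> i. *(Intrinsic Dimension):* Each $\mu_a$ has compact support $\mathcal X_a$ of diameter at most 1, and $K^{-1}t^{d_a}\le\mu_a(B(z,t))\le Kt^{d_a}$ for all $z\in\mathcal X_a$ and $0<t\le1$.
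>
> ii. *(Bounded Dependence):* $\mu\le K\,\mu_1\otimes\cdots\otimes\mu_k$.
>
> Then there is a random integer $\Lambda\ge0$, determined by the clean table, with
> $$\mathbb E\Lambda\le CN\theta,$$
> such that for every release within budget, every consistent bijection mislabels at most $\Lambda$ rows. In particular, $H\le CN\theta$.

**Discussions.** Assumption i holds for densities bounded above and below on a bi-Lipschitz image of a cube, after rescaling. The ambient dimension plays no role. Assumption ii holds in the multi-measurement model of Li et al. if each measurement has a uniformly bounded conditional density, given the latent variables, with respect to its marginal. Some such condition is needed, since $k$ identical columns amount to one measurement.

The attack is to output any consistent bijection. It uses no knowledge of $\mu$ or of the mechanism. The bound holds for all releases simultaneously, so choosing the map after seeing the data does not evade it.

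> **Theorem 2 (Optimal Obfuscation).** Suppose Assumptions i and ii hold, $N\ge C$, and $D_a\ge C$ for all $a$. Then
> $$H\ge cN\min\{1,\theta\}\qquad\text{and}\qquad H\ge N\big(1-C\theta^{-1/(k+1)}\big).$$
> If all $\eta_a=0$, each bound is achieved by padding the embeddings with $\lceil\log_2(kN+1)\rceil$ zeros and applying one smooth diffeomorphism per modality. This diffeomorphism depends on $(x,\pi)$ and has distortion at most $D_a$ on the whole padded space.

**Discussions.** The construction forms groups of indistinguishable people, in the manner of Sweeney (2002). Swapping group members inside the original space would both stretch and compress distances, and would pay for each. We instead lift each point to a codeword in the padding, and then use the codeword to erase its fine position. Only the lift has large distortion. The two shears are additive coupling layers (Dinh et al., 2015), and using two shears to extend a map goes back to Klee (1955).

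> **Corollary 1 (Sharp Threshold).** Under the assumptions of Theorem 2, $H=\Theta(N\min\{1,\theta\})$. For one modality without noise,
> $$H=\Theta\big(\min\{N,\;N^{2-k}D^{kd}\}\big).$$
> In that case let $D_*=N^{(k-1)/(kd)}$. As $N\to\infty$, we have $H/N\to0$ if $D/D_*\to0$, and $H/N\to1$ if $D/D_*\to\infty$.

**Discussions.** The corollary follows by substituting the value of $\theta$ into Theorems 1 and 2. It separates three cases.

| Measurements | People hidden at a large fixed $D$ | Order of distortion that hides 99% |
|---|---|---|
| $k=1$ | at least 99% | $1$ |
| $k=2$ | $\Theta(D^{2d})$, however large $N$ is | $N^{1/(2d)}$ |
| $k\ge3$ | none, with probability tending to 1 | $N^{(k-1)/(kd)}$ |

For $k\ge3$, Markov's inequality shows that everyone is re-identified with probability tending to one whenever $D=o(N^{(k-2)/(kd)})$.

The budgets enter only through $DN^{-1/d}+\eta$. Thus, up to constants, **the best secret map of distortion $D$ hides as many people as noise of size $DN^{-1/d}$**.

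For bounded $D$, the noise threshold for $H=o(N)$ is $N^{-1/(kd)}$ when $k\ge2$. The threshold for $H=o(1)$ is $N^{-2/(kd)}$ when $k\ge3$. These are the exponents that Wang et al. (2022) find in their Gaussian model for a record of dimension $kd$ under an unknown rotation. Here they hold against arbitrary bi-Lipschitz maps of the columns. The first row of the table shows that this fails for a single column.

## 4 Analysis Level II: Efficient Re-identification

Theorem 1 leaves open whether a consistent bijection is hard to find. With three measurements and small distortion, it is not.

> **Theorem 3 (Efficient Exact Re-identification).** Suppose Assumptions i and ii hold, together with:
>
> iii. *(Three Measurements):* Three columns have the same intrinsic dimension $d$, distortion budget $D$ and no noise.
>
> Let $0<\gamma<1$, $\Gamma=C_0D^d/\gamma$ and $N\ge\Gamma^{50}$. There is an algorithm that, with probability at least $1-\gamma$ over the clean table, recovers $\pi$ from every release within budget. It uses $\lfloor\Gamma^{52}\rfloor!\cdot O(N^2\log\log N)$ arithmetic operations on the pairwise distances.

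**Discussions.** If $D\le(\log N)^{1/(54d)}$, we can take $\Gamma=(\log N)^{1/53}$ for large $N$. The time is then $N^{2+o(1)}$, and $\gamma\to0$. We have not optimized the exponents.

People with an unusually close neighbor form a small set, and bounded distortion nearly preserves this set. The algorithm guesses their identities and uses them as landmarks. With $n$ landmarks, it locates any row, in each column, within a region of mass about $1/n$. Three columns reduce this to about $1/n^3$, which is enough to identify $n^{5/4}$ landmarks for the next round. Growing a matching from seeds is due to earlier work on graphs (Narayanan & Shmatikov, 2009), as is obtaining seeds from rare configurations (Barak et al., 2019).

## 5 Discussions and Conclusion

**Discussions.** (*i*) *Scope.* Our constants grow with the intrinsic dimension, and the bounds are informative only when $N^{1/d}$ is large. We assume that the attacker knows the clean table, including which measurement fills each column. We do not claim that the actual PersonaX files can be re-identified. Our results concern its privacy mechanism and do not depend on its identifiability theorems. (*ii*) *Open cases.* We do not determine the threshold when padding is forbidden, or when the map must be chosen independently of the data. We also do not know an efficient attack at polynomial distortion.

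**Conclusion.** In fixed intrinsic dimension and under bounded dependence, the anonymity of an obfuscated table is governed by the single quantity $\theta$. One measurement per person can be protected at constant distortion. Two require polynomial distortion. With three, the number used for latent identification in PersonaX, a map of bounded distortion asymptotically hides no one from an attacker who has the clean table.

# Appendix

## A1 Ethics Statement

No personal data were accessed and no attack was run. The results are meant to help curators assess a release before publishing it.

## A2 Theorems and Proofs

We use two consequences of Assumptions i and ii.

**Covering bound.** For $0<t\le1$, the set $\mathcal X_a$ is covered by at most $Ct^{-d_a}$ balls of radius $t$ centered in $\mathcal X_a$. To see this, take a maximal set of points at mutual distance greater than $t$. The balls of radius $t/2$ around them are disjoint, and each has mass at least $ct^{d_a}$.

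**Forest bound.** Consider constraints $\|x_{i,a}-x_{j,a'}\|\le t$ among the embeddings of at most four people. Each constraint has its own $t$, and its columns $a,a'$ belong to the same modality. If the constraints form a forest on the embeddings, they all hold with probability at most $C\prod t^{d_a}$.

Indeed, Assumption ii lets us treat the embeddings as independent, at the cost of a factor $K^4$. By Assumption i, a ball of radius $t$ with any center has $\mu_a$-mass at most $K(2t)^{d_a}$. Now integrate out the leaves one at a time.

### A2.1 Proof of Theorem 1

Call a permutation $\sigma$ of the people *admissible* if
$$
\rho_a(\sigma i,\sigma j)\le D_a\rho_a(i,j)+2\eta_a\qquad\text{for all }i,j,a.
$$
Let $|\sigma|$ be $N$ minus the number of cycles of $\sigma$, counting fixed points as cycles. Then $\sigma$ moves at most $2|\sigma|$ people. Put $q=\prod_a\epsilon_a^{d_a}=\theta/N$.

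**Lemma 1 (Cost of a Permutation).** *For every $\sigma$, $\Pr(\sigma\text{ is admissible})\le(Cq)^{|\sigma|}$.*

Bounding a permutation cycle by cycle is standard in database alignment (Cullina et al., 2018). The difficulty here is that an admissible permutation can move whole regions a long way. We therefore locate each image relative to the nearest point whose image is already known. The packing of these distances is familiar from online Steiner trees (Imase & Waxman, 1991).

*Proof.* Discard the columns with $\epsilon_a=1$. The remaining columns still satisfy both assumptions, and the claim is trivial if none remains. So assume that $\epsilon_a=D_aN^{-1/d_a}+\eta_a$ for all $a$, and that $n=|\sigma|\ge1$.

*Step 1: levels.* Let $F$ be the set of fixed people, so $|F|\ge N-2n$. List the moved people cycle by cycle, writing each cycle as $i,\sigma i,\sigma^2i,\dots$. Call a moved person a *source* unless she is last in her cycle. There are $n$ sources, and each source $i$ is immediately followed by $\sigma i$.

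For a source $i$, let $S_i$ be the set of earlier sources, and define
$$
g_{i,a}=\min\{\rho_a(i,j):j\in F\cup S_i\},
$$
with $g_{i,a}=1$ if this set is empty. Put $t_a(h)=(2^h/N)^{1/d_a}$. The *level* $h_{i,a}$ is the least integer $h\ge0$ with $g_{i,a}\le t_a(h)$. A level $h\ge1$ can occur only if $t_a(h-1)<1$.

Fix a possible array of levels $\mathbf h$. If $\sigma$ is admissible and the levels equal $\mathbf h$, then the following three events occur.

**(a)** For each source $i$ and column $a$, the point $x_{\sigma i,a}$ lies within
$$R_{i,a}=2D_at_a(h_{i,a})+2\eta_a$$
of $x_{i,a}$ or of $x_{\sigma j,a}$. Here $j$ is the member of $S_i$ nearest to $i$ in column $a$, with ties broken by list order. The second option is absent if $S_i$ is empty.

**(b)** For each $a$ and $h\ge1$, the sources of level $h$ in column $a$ are more than $t_a(h-1)$ apart in that column.

**(c)** For each $a$ and $h\ge1$, no fixed person is within $t_a(h-1)$ of such a source in column $a$.

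Events (b) and (c) follow from the definition of the levels. For (a), suppose first that the minimum $g_{i,a}$ is attained at some $f\in F$. Since $\sigma f=f$,
$$\rho_a(\sigma i,i)\le\rho_a(\sigma i,\sigma f)+\rho_a(f,i)\le(D_a+1)g_{i,a}+2\eta_a\le R_{i,a}.$$
If the minimum is attained in $S_i$, apply admissibility to $i$ and $j$. If $F\cup S_i$ is empty, then $R_{i,a}\ge2$ exceeds the diameter.

*Step 2: the moved people.* Reveal their records in list order. For $j\in S_i$, the person $\sigma j$ appears no later than $i$. Hence the centers in (a) are known before $x_{\sigma i}$ is revealed. The conditional probability that $x_{\sigma i}$ satisfies (a) is therefore at most $K\prod_a2KR_{i,a}^{d_a}$. Since $R_{i,a}^{d_a}\le2^{d_a}2^{h_{i,a}}\epsilon_a^{d_a}$, we get
$$
\Pr(\text{a})\le(Cq)^n\prod_{i,a}2^{h_{i,a}}. \tag{2}
$$

*Step 3: the fixed people.* Let $n_{a,h}$ be the number of sources of level $h$ in column $a$, and set
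$$W=\max_{a,\;h\ge1}n_{a,h}2^h.$$
Events (a) and (b) involve only moved people. Condition on their records, and suppose (b) holds. For a pair $(a,h)$ attaining $W$, the balls of radius $t_a(h-1)/2$ around the corresponding sources are disjoint. Their total mass $v$ satisfies $cW/N\le v\le1$, with $v=0$ if $W=0$. Event (c) requires every fixed person to miss these balls. Its conditional probability is thus at most
$$
e^{-v|F|}\le e^{2n-vN}\le e^{2n-cW}. \tag{3}
$$

*Step 4: summing over levels.* Since $n_{a,h}\le W2^{-h}$ for $h\ge1$,
$$
\sum_{i,a}2^{h_{i,a}/2}\le kn+kW\sum_{h\ge1}2^{-h/2}\le kn+3kW.
$$
So the right side of (3) is at most $C^n\prod_{i,a}\exp(-c\,2^{h_{i,a}/2})$. Multiply by (2) and sum over $\mathbf h$:
$$
\Pr(\sigma\text{ is admissible})\le(Cq)^n\Big(\sum_{h\ge0}2^he^{-c\,2^{h/2}}\Big)^{kn}.
$$
The series converges, which proves the lemma. ∎

*Proof of Theorem 1.* The identity is admissible. Let $L$ be the largest value of $|\sigma|$ over admissible $\sigma$, and put $\Lambda=2L$.

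Let $\pi$ satisfy (1) with scale $\lambda$, and let $\tau$ satisfy it with scale $\lambda'$. Put $\sigma=\tau\pi^{-1}$. For all $i,j,a$,
$$
\lambda'\big(\rho_a(\sigma i,\sigma j)-\eta_a\big)\le\lambda\big(D_a\rho_a(i,j)+\eta_a\big).
$$
If $\lambda\le\lambda'$, this shows that $\sigma$ is admissible. Otherwise, exchanging the roles of $\pi$ and $\tau$ shows that $\sigma^{-1}$ is admissible. Since $|\sigma|=|\sigma^{-1}|$, in either case $\tau$ mislabels at most $2|\sigma|\le\Lambda$ rows.

It remains to bound $\mathbb EL$. We use the standard identity $\sum_\sigma z^{|\sigma|}=\prod_{j=1}^{N-1}(1+jz)$. By Jensen's inequality and Lemma 1,
$$
e^{\mathbb EL}\le\mathbb Ee^L\le\sum_\sigma e^{|\sigma|}\Pr(\sigma\text{ is admissible})\le\prod_{j=1}^{N-1}(1+jeCq)\le e^{eCqN^2/2}.
$$
Hence $\mathbb E\Lambda\le eCN^2q=eCN\theta$. ∎

### A2.2 Proof of Theorem 2

We begin with an interpolation lemma.

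**Lemma 2 (Smooth Interpolation).** *Let finitely many points $z_j$ be at mutual distance at least $\ell$, and let $\|v_j\|\le\ell/30$. There is a smooth $\frac1{10}$-Lipschitz map that sends each $z_j$ to $v_j$ and vanishes outside the balls $B(z_j,\ell/2)$.*

*Proof.* Take a smooth bump $\varphi$ with $\varphi(0)=1$, support in the open ball of radius $\ell/2$, and $\|\nabla\varphi\|\le3/\ell$. The summands of $\sum_jv_j\varphi(z-z_j)$ have disjoint supports, so its derivative has norm at most $1/10$. ∎

*Proof of Theorem 2.*

*Step 1: classes.* For a parameter $u\in(0,1]$, set
$$
\ell_a=(u/N)^{1/d_a},\qquad \delta_a=\frac{u^{1/d_a}\epsilon_a}{7200},\qquad Q=\prod_a\delta_a^{d_a}.
$$
Then $NQ$ is a constant multiple of $u^k\theta$. Until we fix $u$, no constant depends on it.

By the covering bound, we can partition $\mathcal X_a$ into at most $C\delta_a^{-d_a}$ Borel cells of diameter at most $\delta_a$. Choose a representative in each cell, and let $\bar x_{i,a}$ be the representative of the cell containing $x_{i,a}$. A *box* is a product of cells, one from each column. There are at most $C/Q$ boxes, and each has $\mu$-mass at most $CQ$.

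Call person $i$ *isolated* if each $x_{i,a}$ is more than $\ell_a$ from every other embedding of the same modality in the table, including her own. The forest bound and a union bound give
$$\Pr(i\text{ is not isolated})\le Cu. \tag{4}$$
The isolated people in a box form a *class*. Every other person forms a class alone.

*Step 2: the map.* Treat each modality separately, and drop the subscript from its parameters.

If $\eta>DN^{-1/d}$, publish $y_{r,a}=\bar x_{\pi r,a}$. Each point moves by at most $\delta\le\eta/2$, so (1) holds with $\lambda=1$.

Otherwise $\epsilon\le2DN^{-1/d}$, and hence $\delta\le D\ell/3600$. Let $b=\lceil\log_2(kN+1)\rceil$. Choose codewords $e_{r,a}$ in the unit ball of $\mathbb R^b$ that are at least $1/2$ from each other and from $0$. This is possible because, by comparing volumes, a maximal $1/2$-separated subset of the ball containing $0$ has at least $2^b$ points.

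Lemma 2 gives smooth $\frac1{10}$-Lipschitz maps $\psi:\mathbb R^p\to\mathbb R^b$ and $\chi:\mathbb R^b\to\mathbb R^p$ such that, whenever $\pi r$ is isolated and $a$ belongs to this modality,
$$
\psi(x_{\pi r,a})=\frac{\ell}{30}e_{r,a},\qquad \chi\Big(\frac{D\ell}{60}e_{r,a}\Big)=\bar x_{\pi r,a}-x_{\pi r,a}.
$$
For $\chi$, the interpolation points are at least $D\ell/120$ apart and the values have norm at most $D\ell/3600$, as the lemma requires. The support condition shows that $\psi$ vanishes at the embeddings of non-isolated people, and that $\chi(0)=0$.

Let $T$ be the composition of the following maps of $\mathbb R^p\times\mathbb R^b$, in the order shown, multiplied by $5/4$:
$$
(z,w)\mapsto(z,\,w+\psi(z)),\qquad (z,w)\mapsto(z,\,Dw/2),\qquad (z,w)\mapsto(z+\chi(w),\,w).
$$
Each is a diffeomorphism. The first and third multiply distances by factors in $[0.9,1.1]$. For $D\ge2$, the second multiplies them by factors in $[1,D/2]$. So $T$ multiplies all distances by factors in $[1,D]$.

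Publish $y_{r,a}=T(x_{\pi r,a},0)$. Then (1) holds with $\lambda=1$, and
$$
y_{r,a}=\begin{cases}\frac54\big(\bar x_{\pi r,a},\ \frac{D\ell}{60}e_{r,a}\big)&\text{if $\pi r$ is isolated},\\[3pt] \frac54\big(x_{\pi r,a},\ 0\big)&\text{otherwise.}\end{cases}
$$

*Step 3: what the attacker learns.* Given $x$, the release depends on $\pi$ only through the class assigned to each row. Given $x$ and these classes, $\pi r$ is uniform in its class. So any attacker labels at most one row per class correctly on average, and
$$H\ge N-\mathbb E[\text{number of classes}]. \tag{5}$$

By (4), the expected number of classes is at most
$$CuN+C/Q\le CN(u+u^{-k}\theta^{-1}).$$
For $\theta\ge1$, choosing $u=\theta^{-1/(k+1)}$ proves the second bound of the theorem. For $\theta<1$ that bound is trivial.

*Step 4: the first bound.* By Cauchy–Schwarz, people 1 and 2 share a box with probability at least $cQ$. Sharing a box implies $\rho_a(1,2)\le\delta_a$ for all $a$. If they share a box but not a class, one of them is not isolated. This can happen in two ways.

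- We have $\rho_a(1,2)\le\ell_a$ for some $a$. Replace the constraint in column $a$ by this one. The forest bound gives probability at most $CQ(\ell_a/\delta_a)^{d_a}$.
- Some other pair of embeddings violates the isolation of person 1 or 2. There are at most $2k^2N$ such pairs. Adding any one of them to the $k$ constraints leaves a forest, so the total probability is at most $CQu$.

We have $(\ell_a/\delta_a)^{d_a}\le C\max\{N^{-1},D_a^{-d_a}\}$. Fix $u$ to be a small constant, and let $N$ and all $D_a$ exceed a large constant. Then people 1 and 2 share a class with probability at least $cQ$, for a smaller $c$.

Let $Z$ count the other members of the class of person 1. Then $\mathbb EZ\ge cNQ$. The bound on the mass of a box gives $\mathbb EZ^2\le C(NQ+N^2Q^2)$. Therefore
$$
\Pr(Z\ge1)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c\min\{1,\theta\}.
$$
Finally, $N$ minus the number of classes is at least half the number of people in classes of size two or more. By symmetry and (5), $H\ge\frac N2\Pr(Z\ge1)$. ∎

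### A2.3 Proof of Theorem 3

Use only the three given columns, numbered 1, 2 and 3. Clean distances between distinct people are almost surely positive. The ratio of the released diameter to the clean diameter of column 1 lies in $[\lambda,\lambda D]$. After dividing all released distances by this ratio,
$$
D^{-1}\rho_a(\pi r,\pi r')\le\tilde\rho_a(r,r')\le D\rho_a(\pi r,\pi r'). \tag{6}
$$
Let $P(t)$ be the set of people with another person within distance $t$ in clean column 1. Define the set of rows $\tilde P(t)$ in the same way from released column 1. By (6),
$$
P(t)\subseteq\pi\big(\tilde P(Dt)\big)\subseteq P(D^2t). \tag{7}
$$

Take $C_0\ge2$. Put $n_0=\Gamma^{50}$ and $n_{s+1}=n_s^{5/4}$. Let $s^*\ge1$ be the first index with $n_{s^*}>N$, so that $s^*=O(\log\log N)$. For $s<s^*$, define
$$t_s=(n_s/N^2)^{1/d},\qquad \delta_s=n_s^{-0.9/d}.$$
Set $t_{s^*}=\infty$. The *landmark rows* at stage $s$ are $R_s=\tilde P(Dt_s)$. In particular, $R_{s^*}$ contains every row.

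**Algorithm.** Stop if $|P(D^2t_0)|>\Gamma^{52}$. Otherwise, try every injective labeling of $R_0$ by people in $P(D^2t_0)$. For each such guess, do the following for $s=0,\dots,s^*-1$.

1. For each $r\in R_{s+1}$ and each column $a$, find the row $r_a\in R_s$ nearest to $r$ in released column $a$. It may be $r$ itself.
2. Give $r$ the stage-$(s+1)$ label $i$ if $i$ is the unique person in $P(D^2t_{s+1})$ who, in each column $a$, is within $D^2\delta_s$ of the stage-$s$ label of $r_a$.

Abandon the guess if a step is impossible. Output the first final labeling that is a consistent bijection.

Each stage takes $O(N^2)$ operations. So does the consistency test, which checks that the largest ratio of released to clean distance is at most $D$ times the smallest. This gives the stated running time.

**Lemma 3 (Dense and Separated Landmarks).** *For each $s<s^*$, the following both hold except with probability $CD^{10d}n_s^{-1/5}$.*

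*(Dense) In each column $a$, every point of $\mathcal X_a$ is within $\delta_s$ of the embedding of some person in $P(t_s)$.*

*(Separated) No two people in $P(D^2t_{s+1})$ are within $2D^2\delta_s$ of each other in all three columns.*

*Proof.* Write $n=n_s$, $t=t_s$ and $\delta=\delta_s$. Note that $Nt^d=n/N\le1$.

*Density.* Cover $\mathcal X_a$ by at most $Cn^{0.9}$ balls of radius $\delta/2$ centered in $\mathcal X_a$. Fix one such ball $U$. Its mass is $\beta\ge cn^{-0.9}$.

Scan the first $\lceil N/2\rceil$ people. Select a person if her embedding in column $a$ lies in $U$, and she is more than $2t$ in column 1 from everyone selected so far. Let $m=N\beta/(2^{d+3}K)$. While fewer than $m$ people have been selected, the next is selected with conditional probability at least
$$\beta-mK(2t)^d\ge\beta/2.$$
Compare with a binomial variable of mean at least $N\beta/4\ge2m$. By Chernoff's bound, at least $m$ people are selected, except with probability $e^{-N\beta/32}\le e^{-cn^{0.1}}$.

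The balls of radius $t$ around the selected people in column 1 are disjoint, and have total mass at least $mt^d/K$. The remaining $\lfloor N/2\rfloor$ people all miss them with probability at most
$$\exp(-cN^2\beta t^d)\le e^{-cn^{0.1}}.$$
If one of these balls is hit, a selected person belongs to $P(t)$. A union bound over the covering balls and columns shows that density fails with probability at most $Cn^{0.9}e^{-cn^{0.1}}\le Cn^{-1/5}$.

*Separation.* Put $v=2D^2\delta$, so that $v^d=2^dD^{2d}n^{-0.9}$. If $s+1=s^*$, then $N<n^{5/4}$. The forest bound gives failure probability at most $CN^2v^{3d}\le CD^{6d}n^{-1/5}$.

Otherwise put $t'=D^2t_{s+1}$, so that $N^2(t')^d=D^{2d}n^{5/4}$. Suppose $i,j\in P(t')$ violate separation. If $\rho_1(i,j)>2t'$, they have neighbors $i',j'$ within $t'$ in column 1, and the four people are distinct. Apply the forest bound first to the case $\rho_1(i,j)\le2t'$ and then to this case. The failure probability is at most
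$$
CN^2(t')^dv^{2d}+CN^4(t')^{2d}v^{3d}\le CD^{6d}n^{-0.55}+CD^{10d}n^{-0.2}.\qquad∎
$$

*Proof of Theorem 3.* Suppose both events of Lemma 3 hold at every stage, and $|P(D^2t_0)|\le\Gamma^{52}$. By (7), one of the guesses labels $R_0$ correctly. We show by induction that this guess leads to $\pi$.

Assume that $R_s$ is labeled correctly, and let $r\in R_{s+1}$. By density and (7), in each column $a$ some row of $R_s$ has clean distance at most $\delta_s$ from $r$. Applying (6) twice gives
$$\tilde\rho_a(r,r_a)\le D\delta_s,\qquad \rho_a(\pi r,\pi r_a)\le D^2\delta_s.$$
Also $\pi r\in P(D^2t_{s+1})$ by (7). So $\pi r$ qualifies in step 2, and separation rules out a second candidate. This completes the induction.

The algorithm therefore outputs $\pi$, provided that $\pi$ is the only consistent bijection. There are three ways to fail.

- An event of Lemma 3 fails. Since $n_{s+1}/n_s\ge2^{1/4}$, the total probability is at most $CD^{10d}n_0^{-1/5}=C(D^d/\Gamma)^{10}$.
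- The set $P(D^2t_0)$ is too large. Its expected size is at most $KD^{2d}n_0$. By Markov's inequality, this has probability at most $K(D^d/\Gamma)^2$.
- Some release within budget has a second consistent bijection. By Theorem 1 for the three columns, this requires $\Lambda\ge1$, which has probability at most $CD^{3d}/N\le C(D^d/\Gamma)^3$.

Since $D^d/\Gamma=\gamma/C_0$, each probability is at most $\gamma/3$ when $C_0$ is large enough. All three events depend only on the clean table, so the guarantee holds for every release within budget. ∎
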